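# Gaussian Process-Based Learning Control from a Single Episode: Vanishing Errors without Growing Data Density

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tracking guarantees for controllers that cancel an unknown nonlinearity with a Gaussian process model rely on data that accumulate near the reference, gathered over a growing number of episodes. We show that neither is necessary for the squared exponential kernel. Almost surely, one roll-out of a controllable single-input system, however short and without any probing signal, determines the nonlinearity on the whole state space $\mathbb R^d$. Given $N$ noisy samples of this roll-out, the standard posterior mean eventually has error at most $\exp(-(\log N)^\gamma)$ on every compact set, for every $\gamma<1/(2d-1)$. Hence one episode and any fixed stabilizing gain yield arbitrary tracking accuracy for every bounded reference. We also show that no numerically stable estimator attains an exponent $\gamma>1/d$, so a uniformly accurate model costs quasi-polynomially many samples. The proof continues the roll-out to complex time, where winding around zeros of the nonlinearity supplies the missing exploration.

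**Index Terms**—Gaussian processes, data-driven control, identifiability, analytic continuation.

## I. Introduction

Gaussian process (GP) regression is a common way to learn the unmodeled part of a dynamical system [2]. Its posterior variance enters prediction error bounds, from which tracking guarantees follow [3]. The variance at a state is usually bounded by counting the training inputs near that state [4].

Lederer, Umlauft and Hirche [1] turn this principle into a design method. They introduce a kernel-based data density, bound the tracking error in terms of the density along the reference, and raise the density episode by episode. Their guarantee for accuracy $\bar e$ uses $O(\log(1/\bar e))$ episodes and gains that grow as $\bar e\to0$. Active learning methods similarly steer the system to where the model is uncertain [5], [6].

For Matérn kernels nearby data are indispensable, since the variance stays positive outside the closure of the inputs [7]. The squared exponential (SE) kernel, which is used in the simulations of [1], can extrapolate. This has been studied in one dimension [8] and for inputs that contain tensor grids or fill a subdomain [9]. A roll-out, however, is only a curve, and the variance stays positive away from a line or a circle no matter how densely it is sampled.

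Whether a trajectory determines the dynamics depends on whether it is a set of uniqueness for the model class [10]. For real analytic vector fields, Shumaylov et al. [11] characterize this through semi-invariants and verify it for chaotic systems with attractors of sufficiently high dimension. To our knowledge, it has not been asked whether a short roll-out of a stabilized loop suffices under a GP prior. Can one keep the first episode of [1], merely sample it faster, and still obtain vanishing errors?

### A. Contribution and Structure

We prove that the answer is yes for the SE kernel. If $\mu_N$ is the posterior mean from $N$ samples of the first episode and $\mathbb X$ is compact with nonempty interior, then with probability tending to one

$$
\exp\big(-(\log N)^{\frac1d+o(1)}\big)\le \sup_{\mathbb X}|f-\mu_N|\le \exp\big(-(\log N)^{\frac1{2d-1}-o(1)}\big).
$$

The data density of [1] meanwhile stays bounded at every state off the roll-out. The upper bound rests on a quantitative uniqueness theorem that holds almost surely for all nonconstant trajectories at once. The two exponents differ by a factor less than two, and we do not determine the exact one.

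That holonomy spreads out the complex trajectories of a vector field is a classical idea, which yields dense leaves for open or topologically generic families of foliations [12], [13]. We need a quantitative statement under a Gaussian measure. Our proof also borrows the translation invariance of Gaussian entire functions [14], Zalcman's rescaling [15], Krener's accessibility argument [16], the interpolation of near-identity maps [17], and the Schwarz lemma for Cartesian products [18].

Section II states the problem. Section III describes the sample functions in the complex domain, and Section IV proves the uniqueness theorem. Section V derives the learning and tracking guarantees and the lower bound. Section VI concludes.

### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\langle z\rangle=1+|z|$, and $z\cdot z'=\sum_j z_jz_j'$. Closed complex balls and discs are denoted by $B(z,r)$, and $\mathbb U(r)$ is the closed polydisc of radius $r$ about $0$. Positive constants $c,C$ may change from line to line. In pathwise arguments they may depend on the sample function and the trajectory, but not on the parameters that tend to infinity or on the test function $h$.

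## II. Preliminaries and Problem Setting

We first recall the regression formulas and then describe the episode.

### A. Gaussian Process Regression

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathbb H$ and norm $\|\cdot\|$. For inputs $x_1,\dots,x_N$, targets $y$, Gram matrix $K$ and noise variance $\sigma_{\rm on}^2>0$, put $\beta(x)=(K+\sigma_{\rm on}^2I)^{-1}(k(x,x_i))_{i}$. The posterior mean and variance are

$$
\mu_N(x)=\beta(x)^Ty,\qquad 
\sigma_N^2(x)=\Big\|k(\cdot,x)-\sum_i\beta_i(x)k(\cdot,x_i)\Big\|^2+\sigma_{\rm on}^2|\beta(x)|^2. \tag{1}
$$

We also use the dual formula

$$
\sigma_N(x)=\max\Big\{h(x):\ \|h\|^2+\sigma_{\rm on}^{-2}\sum_i h(x_i)^2\le1\Big\}. \tag{2}
$$

It follows from the Cauchy–Schwarz inequality, with equality for a multiple of the function inside the norm in (1).

### B. Problem Formulation

As in [1], consider

$$
\dot x=Ax+b(u+f(x)),\qquad u=-\theta^T(x-x_{\rm ref})+r_{\rm ref}-\hat f(x),
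$$

where $x\in\mathbb R^d$, $d\ge2$, and $\dot x_{\rm ref}=Ax_{\rm ref}+br_{\rm ref}$. Put $A_\theta=A-b\theta^T$.

**Assumption 1.** The pair $(A,b)$ is controllable.

**Assumption 2.** The function $f$ is a sample of the centered GP with kernel $k(x,x')=\sigma_f^2\exp(-\frac12(x-x')^T\Sigma^{-1}(x-x'))$, where $\Sigma\succ0$.

**Assumption 3.** The signal $r_{\rm ref}$ used during the episode extends to an entire function with $|r_{\rm ref}(t)|\le Ce^{C|t|}$.

Assumption 3 covers set-points, polynomials and finite sums of sinusoids. The episode uses the prior mean $\hat f=0$, starts at a deterministic state and has any duration $T>0$. Thus

$$
\dot x=A_\theta x+b(v(t)+f(x)),\qquad v=\theta^Tx_{\rm ref}+r_{\rm ref}, \tag{3}
$$

and $v$ inherits Assumption 3. The solution is almost surely nonconstant, because $f(x(0))$ has a density. It exists on $[0,T]$ by Lemma 1(a) below. Let $\Gamma=x([0,T])$. The data are

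$$
x_i=x(iT/N),\qquad y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,N,
$$

with i.i.d. noise $\epsilon_i\sim\mathcal N(0,\sigma_{\rm on}^2)$ independent of $f$.

After a linear change of state and a rescaling of signals and time, we may assume that $\Sigma=I$, $\sigma_f=1$ and $b=(0,\dots,0,1)^T$. Then

$$
f(z)=\sum_{\alpha\in\mathbb N_0^d}\xi_\alpha\varphi_\alpha(z),\qquad \varphi_\alpha(z)=e^{-z\cdot z/2}z^\alpha/\sqrt{\alpha!},
$$

where the $\xi_\alpha$ are independent standard Gaussians and the $\varphi_\alpha$ form an orthonormal basis of $\mathbb H$. In particular, $f$ and all $h\in\mathbb H$ are entire, and

$$
|h(z)|\le\|h\|\,e^{|\operatorname{Im}z|^2}. \tag{4}
$$

The density $\rho(x)$ of [1] is the largest $\rho'$ such that at least $\rho'\sigma_{\rm on}^2$ inputs satisfy $1-k^2(x,x_i)\le1/\rho'$. At distance $r>0$ from $\Gamma$, it is at most $1/(1-e^{-r^2})$ for all $N$. Our problem is to bound $\sigma_N$ and $f-\mu_N$ at such states.

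## III. Sample Functions in the Complex Domain

This section establishes the only two properties of $f$ that the uniqueness theorem needs. Section III-A controls the size of $f$, and Section III-B locates well-conditioned zeros. Define

$$
f^*(z)=|f(z)|e^{-|\operatorname{Im}z|^2},\qquad f_z(\zeta)=f(z+\zeta)\,e^{-|\operatorname{Im}z|^2+2i\operatorname{Im}z\cdot\zeta}.
$$

Direct calculation gives $|f_z(\zeta)|=f^*(z+\zeta)e^{|\operatorname{Im}\zeta|^2}$ and

$$
\mathbb E\big[f_z(\zeta)\overline{f_z(\zeta')}\big]=e^{-(\zeta-\bar\zeta')\cdot(\zeta-\bar\zeta')/2}. \tag{5}
$$

The right-hand side does not depend on $z$.

### A. Growth and Minimum Modulus

**Lemma 1.** Almost surely, for every $\eta>0$ there is $C$ such that the following hold for all $z\in\mathbb C^d$.

(a) We have $f^*(z)\le C\langle z\rangle^\eta$, and $f^*$ is $C\langle z\rangle^\eta$-Lipschitz on $B(z,2)$.

(b) For every unit vector $\omega\in\mathbb C^d$ there is $r\in[3/4,1]$ such that $f^*(z+\zeta\omega)\ge\langle z\rangle^{-\eta}/C$ for all $\zeta\in\mathbb C$ with $|\zeta|=r$.

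*Proof.* It suffices to treat rational $\eta<1/2$. By (5) and the sub-mean value inequality, every moment of the supremum of $|f_z|$ on a fixed ball is bounded uniformly in $z$. Markov's inequality and the Borel–Cantelli lemma over $z\in(\mathbb Z+i\mathbb Z)^d$ give the first part of (a). Cauchy's estimate for $f_z$ gives the second.

For (b), fix an integer $m>6d/\eta$ and let $W=(f_z(j\omega/m))_{j=1}^m$. Its Hermitian covariance is the Gram matrix of the linearly independent vectors $(\varphi_\alpha(j\omega/m))_\alpha$. By compactness, it is at least $cI$ for all $z$ and $\omega$.

The real quadratic form $Q(a)=\mathbb E(\operatorname{Re}\bar a\cdot W)^2$ therefore satisfies $Q(a)+Q(ia)\ge c|a|^2$. Every real subspace of $\mathbb C^m$ of dimension greater than $m$ contains a nonzero pair $a,ia$. Hence $Q$ has at least $m$ eigenvalues of size at least $c/2$, and $\mathbb P(|W|\le\delta)\le C\delta^m$.

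For dyadic $R$, take an $R^{-1}$-net of $\{|z|\le R,\ |\omega|=1\}$ with $O(R^{6d})$ points. The probability that $\max_jf^*(z+j\omega/m)\le R^{-\eta}$ at some point of the net is $O(R^{6d-m\eta})$, which is summable. Together with (a), this shows that almost surely

$$
\max_j f^*(z+j\omega/m)\ge c\langle z\rangle^{-\eta}\quad\text{for all }z,\omega .
$$

We now use the minimum modulus theorem [19, Ch. I, Thm. 11]. It provides an absolute constant $H$ with the following property. If $g$ is holomorphic and $|g|\le M$ on $B(\zeta_0,4e)$, then $|g|\ge|g(\zeta_0)|(|g(\zeta_0)|/M)^H$ on $B(\zeta_0,2)$ outside discs whose radii sum to at most $1/10$.

Apply this to $g(\zeta)=f_z(\zeta\omega)$ at the maximizing point $\zeta_0=j/m$. Some circle $|\zeta|=r\in[3/4,1]$ misses the exceptional discs. This proves (b) with $(2H+1)\eta$ in place of $\eta$, which suffices. ∎

### B. Recurrence of a Pair of Zeros

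From now on we write $z=(p,w)\in\mathbb C^{d-1}\times\mathbb C$, so that $w$ is the actuated coordinate.

**Lemma 2.** Almost surely, for all integers $a$ and $P\ge1$ and all sufficiently large $Y_0$, there is an integer $Y\in[Y_0,2Y_0]$ such that

$$
f(p,a+iY+\zeta)=e^{Y^2-2iY\zeta}\,G(p,\zeta),\qquad \big|G(p,\zeta)-(\zeta^2-\tfrac14)\big|\le10^{-3} \tag{6}
$$

for $|p|\le P$ and $|\zeta|\le3$.

*Proof.* By stationarity, assume $a=0$, so that $G=f_{iYb}$. With complex white noise $W$ on $\mathbb R^d$, we can realize the process as

$$
f(z)=(2\pi)^{-d/4}\int_{\nu_d<0}e^{-|\nu|^2/4}\big(e^{i\nu\cdot z}\,dW(\nu)+e^{-i\nu\cdot z}\,\overline{dW(\nu)}\big).
$$

Completing the square gives $f_{iYb}=G_Y+E_Y$, where

$$
G_Y(z)=(2\pi)^{-d/4}\int_{\mathbb R^d}e^{i(\nu+2Yb)\cdot z-|\nu+2Yb|^2/4}\,dW(\nu).
$$

The remainder involves this integrand only on $\nu_d>0$, so $\mathbb E|E_Y|^2=O(e^{-Y^2})$ locally uniformly. Thus $E_Y\to0$ locally uniformly, almost surely.

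The sequence $(G_Y)$ is stationary and ergodic, being generated by shifts of white noise. Moreover, $G_0$ has the law of $\sum\tilde\xi_\alpha\varphi_\alpha$ with independent standard complex Gaussians $\tilde\xi_\alpha$, and this law has full support in the entire functions. By Birkhoff's theorem, the integers $Y$ for which $G_Y$ is within $10^{-4}$ of $\zeta^2-\frac14$ on the given set have positive natural density. They therefore meet $[Y_0,2Y_0]$ for all large $Y_0$. ∎

Thus $f$ is very large at most points with large imaginary part, but it keeps having simple zeros there.

## IV. Propagation of Smallness from One Trajectory

We show that a function which is small on $\Gamma$ is small everywhere. Section IV-A continues the trajectory to the zeros of Lemma 2. Section IV-B bounds the loss incurred by winding around them, and Section IV-C uses controllability to pass to an open set.

Fix $f$ satisfying Lemmas 1 and 2, and a nonconstant solution of (3). With $q=(t,p)\in\mathbb C^d$, equation (3) reads

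$$
\dot q=V(q,w):=(1,\ A_1p+b_1w),\qquad \dot w=F(q,w):=f(x)+v(t)+b^TA_\theta x,
$$

where $[A_1\ b_1]$ consists of the first $d-1$ rows of $A_\theta$. By the Hautus test, $(A_1,b_1)$ is controllable. Wherever $F\ne0$, we can use $w$ as the independent variable:

$$
dq/dw=V/F. \tag{7}
$$

### A. Continuation to Large Imaginary Parts

**Lemma 3.** The Taylor series of $x$ at $0$ has a finite radius of convergence $r_*$, and $|x(t)|\le C(r_*-|t|)^{-1/20}$ for $|t|<r_*$.

*Proof.* For $r<r_*$, let $Q(r)=\max_{|t|\le r}(r-|t|)^{21/20}|\dot x(t)|$. Integration along radii gives

$$
|x(t)|\le|x(0)|+20\,Q(r)(r-|t|)^{-1/20}. \tag{8}
$$

If $r_*=\infty$, then $Q(r)\ge cr^{21/20}$ for large $r$. It therefore suffices to exclude $Q(r)\to\infty$ as $r\uparrow r_*$.

Suppose this happens. Let $t_0$ attain the maximum, and put $\delta=r-|t_0|$, $S=|\dot x(t_0)|$ and $R=S\delta=Q\delta^{-1/20}$. Whether or not $r_*$ is finite, we have $R\to\infty$ and $r\le CR$. Once $Q\ge1$, we also have $S\le R^{21}$.

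On $B(t_0,\delta/2)$, maximality gives $|\dot x|\le4S$, and (8) gives $|x|\le CR$. Hence $|\ddot x|\le16S/\delta$ on $B(t_0,\delta/4)$, and $|\dot x-\dot x(t_0)|\le S/4$ on $B(t_0,\delta/64)$.

The real or the imaginary part of $\dot x(t_0)$ has norm at least $S/\sqrt2$. A real or imaginary time step of length $\delta/64$ therefore changes $\operatorname{Im}x$ by at least $cR$. So $|\operatorname{Im}x(t_1)|\ge cR$ for some $t_1\in B(t_0,\delta/64)$. With $\omega=\dot x(t_1)/|\dot x(t_1)|$, Taylor's formula gives

$$
x\big(t_1+\zeta/|\dot x(t_1)|\big)=x(t_1)+\zeta\omega+O(1/R),\qquad|\zeta|\le1 .
$$

By Lemma 1 with $\eta=1/4$, one of these states has $f^*\ge cR^{-1/4}-CR^{-3/4}$, and hence $|f|\ge e^{cR^2}$. But (3) gives $|f|\le4S+CR+Ce^{CR}$ at the same state. This is a contradiction for large $R$. ∎

Near a singularity, the state thus moves much faster than $p$ can, so it moves almost exactly in the direction $b$. The next lemma exploits this.

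**Lemma 4.** There are integers $a,P_0$ with the following property. For every large integer $Y$, the solution can be continued along a fixed segment in $\{|t|<r_*\}$, and then by (7) along a path of length at most $CY$, to a point with

$$
3/4\le|w-a-iY|\le1 .
$$

At each point of the second path, the solution of (7) extends to the disc of radius $Y^{-1/4}$, on which $|q|\le P_0$ and $|w|\le Y+C$.

*Proof.* Along the radius to a singular point on $|t|=r_*$ we have $|x|\to\infty$, since otherwise the local existence theorem would extend $x$. For a large $R$, choose a state $z_0=(p_0,w_0)$ of norm $R$ on this radius. By complex conjugation, we may assume $\operatorname{Im}w_0\ge0$.

Follow the radius until $|x-z_0|=2$. By Lemma 3 this takes time at most $CR^{-20}$, so $p$ changes by at most $CR^{-19}$. Somewhere on the way $|\dot x|\ge cR^{20}$, and thus $|f|\ge cR^{20}$. Lemma 1(a) gives $|\operatorname{Im}z_0|^2\ge16\log R$ for large $R$.

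Let $a+ia_0$ be a Gaussian integer nearest to $w_0$, and put $c_j=a+i(a_0+j)$ for $j\ge0$. Then

$$
e^{|\operatorname{Im}z|^2}\ge R^8e^{j^2/2}\qquad\text{if }|p-p_0|\le1,\ |w-c_j|\le2 .
$$

Given $p'\in B(p_0,1/2)$, Lemma 1 with $\eta=1/20$ and $\omega=b$ provides a circle $\mathcal C_j$ about $c_j$, of radius in $[3/4,1]$, such that $f^*\ge(R+j)^{-1}$ within distance $3(R+j)^{-1/5}$ of $\{p'\}\times\mathcal C_j$. In this neighborhood, for $|t|\le r_*+1$ and large $R$,

$$
|V/F|\le C(R+j)^2R^{-8}e^{-j^2/2}\le R^{-5}e^{-j}. \tag{9}
$$

Choose $\mathcal C_0$ for $p'=p_0$. The $w$-component of the radial path starts inside $\mathcal C_0$ and ends outside, so it meets $\mathcal C_0$. On reaching $\mathcal C_j$, choose $\mathcal C_{j+1}$ for the current value of $p$. The two circles intersect, and we follow $\mathcal C_j$ to an intersection point.

By (9) and induction, while on $\mathcal C_j$ the value of $p$ stays within $CR^{-5}e^{-j}\le(R+j)^{-1/5}$ of the value for which $\mathcal C_j$ was chosen. Hence (9) remains applicable, and it also extends the solution to discs of radius $(R+j)^{-1/5}$. The total change of $q$ is $O(R^{-5})$. Fix $R$, and stop on reaching $\mathcal C_{Y-a_0}$. ∎

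### B. Winding around the Zeros

Let $n$ be a large integer. By Lemma 2, choose an integer $Y$ with

$$
e^{Y^2/16}\le n\le e^{Y^2/4}
$$

such that (6) holds for the $a$ of Lemma 4 and $P=P_0+5$. Put $\kappa=e^{-Y^2}$ and $\zeta=w-a-iY$. Note that $n^3\kappa e^{CY}\to0$ for every $C$.

For $|q|\le P$ and $|\zeta|\le3$, we have $F=\kappa^{-1}e^{-2iY\zeta}(G+O(\kappa e^{CY}))$. By Rouché's theorem, $G(p,\cdot)$ and $F(q,\cdot)$ each have exactly two zeros in this disc. They are simple and lie within $1/100$ of $\pm\frac12$. Denote those of $G$ by $\zeta_\pm(p)$. At distance at least $1/10$ from both points $\pm\frac12$, we have $|V/F|\le\kappa e^{CY}$.

Extend the path of Lemma 4 along a circle about $\zeta=0$ to the imaginary axis, and then to $\zeta=0$. Let $q_0$ be the final value of $q$. For $q=(t,p)\in B(q_0,2)$ and $|\zeta|\le1/4$, let $\chi(q,\zeta)$ be the state at $\zeta$ of the solution of (7) that equals $q$ at $\zeta=0$. Then

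$$
\chi(q,\zeta)=(p,\ a+iY+\zeta)+O(\kappa e^{CY}). \tag{10}
$$

Let $g_\pm(q)$ be the value of this solution after the loop $\zeta=\pm\frac12(1-e^{i\phi})$, $0\le\phi\le2\pi$. Freezing $q$ in (7) and replacing $F$ by $f$ causes an error $O(\kappa^2e^{CY})$. The residue theorem therefore gives

$$
g_\pm(q)=q+\kappa X_\pm(p)+O(\kappa^2e^{CY}), \tag{11}
$$

$$
X_\pm=\lambda_\pm\cdot\big(1,\ A_1p+b_1(a+iY+\zeta_\pm)\big),\qquad \lambda_\pm=\frac{2\pi i\,e^{2iY\zeta_\pm}}{\partial_\zeta G(p,\zeta_\pm)} . \tag{12}
$$

Here $e^{-CY}\le|\lambda_\pm|\le e^{CY}$.

Now let $h$ be entire with

$$
|h|\le1\ \text{on }B(0,10Y),\qquad |h|\le e^{-L}\ \text{on }\Gamma. \tag{13}
$$

For large $n$, all states visited in our continuations lie in this ball. Define

$$
\Lambda(q)=-\log\max_{|\zeta|\le1/20}|h(\chi(q,\zeta))| .
$$

**Lemma 5.** For large $n$:

(a) $\Lambda(q_0)\ge e^{-Y^{3/2}}L$;

(b) $\Lambda(g_\pm^m(q))\ge cn^{-2}\Lambda(q)$ for $q\in B(q_0,1)$ and $0\le m<n$.

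*Proof.* (a) The two-constants theorem gives $|h\circ x|\le e^{-cL}$ near the end of the fixed time segment of Lemma 4. Traverse the $w$-path in $O(Y^{5/4})$ steps of length $Y^{-1/4}/4$. By the three-circles theorem, each step at worst halves the exponent. Enlarging the last disc to $|\zeta|\le1/20$ costs a further factor $c/\log Y$.

(b) We treat $g_+$, as the other case is symmetric. Let $\tilde\zeta(q)$ be the zero of $F$ near $\frac12$, and write $F=(\zeta-\tilde\zeta(q))U$. By the maximum principle, $|1/U|\le\kappa e^{CY}$ on $|\zeta-\frac12|\le0.8$. Dividing the vector field by $U$ only reparametrizes its trajectories, and gives

$$
\frac{dq}{d\tau}=\frac VU,\qquad\frac{d\zeta}{d\tau}=\zeta-\tilde\zeta(q).
$$

The difference $D=\zeta-\tilde\zeta(q)$ satisfies $dD/d\tau=D+O(\kappa e^{CY})$.

Start from $(q,0)$ and integrate first along the imaginary axis and then horizontally. For $\operatorname{Re}\tau\le1/4$, the factor $e^{\tau-\tau'}$ in the variation of constants formula has modulus at most $e^{1/4}$ along these paths. Hence the solution exists on the rectangle $-n^3\le\operatorname{Re}\tau\le1/4$, $|\operatorname{Im}\tau|\le n^3$, where uniformly

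$$
q(\tau)=q+o(1),\qquad\zeta(\tau)=\tilde\zeta(q)(1-e^\tau)+o(1).
$$

In particular, it never leaves $|\zeta-\frac12|<0.8$.

The map $\tau\mapsto\zeta$ sends $B(0,1/20)$ into $B(0,1/20)$. It is injective on $B(2\pi im,1/8)$, and its image of that disc contains $B(0,1/20)$. Along $[0,2\pi im]$, it stays within $0.03$ of the $m$-fold loop defining $g_+$. The states on $B(2\pi im,1/8)$ are therefore $\chi(g_+^m(q),\zeta(\tau))$.

Take the disc of radius $n^3/4$ in the rectangle that touches its right side at $\tau=1/4$. For large $n$, every $\tau\in B(2\pi im,1/8)$ lies in this disc at distance at least $1/10$ from its boundary, and $|\tau|\le Cn$. Let $\psi$ be a Möbius map onto the unit disc with $\psi(0)=0$. Its explicit formula gives $1-|\psi(\tau)|^2\ge c/n^2$ for these $\tau$, and $\psi(B(0,1/20))\supset B(0,c)$. The three-circles theorem in the variable $\psi$ proves (b). ∎

Part (b) is the reason for the rate in our results. A chain of discs along $n$ loops would lose a factor exponential in $n$. Since the zero attracts the solution throughout a half-plane of time directions, only $n^{2}$ is lost.

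### C. From Windings to the State Space

Put $J=d-1$, and let $Z_\pm$ be the $p$-components of $X_\pm$. By (12),

$$
Z_+/\lambda_+-Z_-/\lambda_-=(\zeta_+-\zeta_-)\,b_1. \tag{14}
$$

So one of $Z_\pm$ has norm at least $e^{-CY}$ at $q_0$. Starting with that sign, let $(g_j,X_j,Z_j)$, $j=1,\dots,J$, alternate between the two signs. Define

$$
q_m=g_J^{m_J}\circ\dots\circ g_1^{m_1}(q_0),\qquad m\in\mathbb G=\{0,\dots,n-1\}^J .
$$

These points lie within $Jn\kappa e^{CY}=o(1)$ of $q_0$, so Lemma 5 gives

$$
\Lambda(q_m)\ge c\,n^{-2J}e^{-Y^{3/2}}L. \tag{15}
$$

**Lemma 6.** For large $n$, there are $M\in[8n,e^{Y^2}]$ and a polynomial map $\Psi:\mathbb U(M)\subset\mathbb C^J\to B(q_0,1)$ with $\Psi(m)=q_m$ on $\mathbb G$, such that

$$
\{\chi(\Psi(m),\zeta):\ m\in\mathbb U(M/8),\ |\zeta|\le1/20\}
$$

contains a ball of radius $e^{-CY}$ in $\mathbb C^d$.

*Proof.* *Step 1: interpolation.* Choose $C_0$ such that $|g_j-\mathrm{id}|\le\kappa e^{C_0Y}$ and $|X_j|\le e^{C_0Y}$ on $B(q_0,2)$. Put $M=\kappa^{-1}e^{-(C_0+2)Y}$. Let $\Delta_j\phi=\phi\circ g_j-\phi$ and $\Delta^\alpha=\Delta_1^{\alpha_1}\cdots\Delta_J^{\alpha_J}$, and define

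$$
\Psi(m)=\sum_{\alpha\in\mathbb G}\binom m\alpha(\Delta^\alpha\mathrm{id})(q_0).
$$

Expanding $(1+\Delta_1)^{m_1}\cdots(1+\Delta_J)^{m_J}$ shows that $\Psi(m)=q_m$ on $\mathbb G$.

Let $l=\alpha_1+\dots+\alpha_J\in[1,Jn]$. Apply Cauchy's estimate $l$ times, shrinking the ball by $1/l$ each time. This is allowed because $l\kappa e^{C_0Y}=o(1)$, and it yields

$$
|(\Delta^\alpha\mathrm{id})(q_0)|\le(Cl\kappa e^{C_0Y})^l .
$$

On $\mathbb U(M)$, the moduli of the binomial coefficients of order $l$ sum to at most $(2JM)^l/l!$. The terms of order $l$ thus contribute at most $(Ce^{-2Y})^l\le e^{-lY}$. In particular, $\Psi$ maps into $B(q_0,1)$.

*Step 2: comparison with flows.* Consider

$$
\Phi(s)=\exp(s_JX_J)\circ\dots\circ\exp(s_1X_1)(q_0)=\sum_\alpha\frac{s^\alpha}{\alpha!}(X_1^{\alpha_1}\cdots X_J^{\alpha_J}\mathrm{id})(q_0).
$$

The same estimate bounds its terms of order $l\ge1$ by $e^{-lY}$ on $\mathbb U(\kappa M)$. For each fixed $\alpha$, (11) shows that the corresponding terms of $\Psi(s/\kappa)$ and $\Phi(s)$ differ by $O(\kappa e^{C_\alpha Y})$. Consequently,

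$$
\sup_{\mathbb U(\kappa M)}|\Psi(s/\kappa)-\Phi(s)|=O(e^{-lY})\qquad\text{for every fixed }l. \tag{16}
$$

*Step 3: rank.* Let $\Phi_j(s_1,\dots,s_j)\in\mathbb C^J$ be the $p$-component of the composition of the first $j$ flows. We claim that the smallest singular value of $D\Phi_j$ is at least $e^{-CY}$ at some point $s^{(j)}$ with $|s^{(j)}|\le j\kappa M/(16J)$. For $j=1$, take $s^{(1)}=0$.

Suppose the claim holds for some $j<J$. Let $y$ range over the orthogonal complement of the image of $D\Phi_j(s^{(j)})$. By the inverse function theorem, $(s,y)\mapsto\Phi_j(s)+y$ is a chart on a ball about $(s^{(j)},0)$ of radius $e^{-CY}\le\kappa M/(16J)$. Derivatives of any fixed order of the chart and its inverse are at most $e^{CY}$.

Call the $y$-component of a vector field along $\{y=0\}$ its *normal part*. The normal part of $Z_j$ vanishes, because $Z_j\circ\Phi_j=\partial_{s_j}\Phi_j$. Let $\delta$ be the maximal norm of the normal part of $Z_{j+1}$ in the chart.

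By (12) and (14), the fields $b_1$ and $A_1p$ are combinations of $Z_j$ and $Z_{j+1}$ with holomorphic coefficients bounded by $e^{CY}$. Their normal parts are thus at most $\delta e^{CY}$. Every term in the normal part of a Lie bracket contains a normal part or a tangential derivative of one. By Cauchy's estimate, the bound $\delta e^{CY}$ therefore passes to brackets on smaller balls.

In particular, it holds at the center for $b_1,A_1b_1,\dots,A_1^{J-1}b_1$. These vectors form a fixed basis of $\mathbb C^J$, so $\delta\ge e^{-CY}$. At a point $s$ attaining $\delta$, the matrix $D\Phi_{j+1}(s,0)=[D\Phi_j(s)\ \ Z_{j+1}]$ has the required property. This proves the claim.

*Step 4: the ball.* Fix $|\zeta|\le1/20$. By (10) and (16), the $p$-component of $\chi(\Psi(s/\kappa),\zeta)$ differs from $\Phi_J(s)$ by $O(e^{-lY})$ for every $l$. By Cauchy's estimate, so do its first two derivatives on $\mathbb U(\kappa M/8)$. The inverse function theorem at $s^{(J)}$ shows that its image of this polydisc contains $B(\Phi_J(s^{(J)}),e^{-CY})$, uniformly in $\zeta$. ∎

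We can now state the uniqueness theorem.

**Theorem 1.** Under Assumptions 1 and 2, the following holds almost surely, simultaneously for all gains $\theta$, all references satisfying Assumption 3, all $T>0$ and all nonconstant solutions of (3). For every compact $\mathbb X\subset\mathbb R^d$ and $0<\gamma<1/(2d-1)$, there is $L_0$ such that for all $L\ge L_0$ and $\|h\|\le1$,

$$
\sup_\Gamma|h|\le e^{-L}\quad\Longrightarrow\quad\sup_{\mathbb X}|h|\le e^{-L^\gamma}.
$$

*Proof.* Choose $\gamma<\gamma'<1/(2d-1)$, put $n=\lfloor L^{\gamma'}\rfloor$, and take $Y$ as in Section IV-B. Then $Y^2=O(\log L)$. By (4), the function $\tilde h=e^{-100Y^2}h$ satisfies (13).

Fix $|\zeta|\le1/20$ and let $H(m)=\tilde h(\chi(\Psi(m),\zeta))$, so that $|H|\le1$ on $\mathbb U(M)$. Since $(2J+1)\gamma'<1$, estimate (15) gives $|H|\le e^{-3JnY^2}$ on $\mathbb G$ for large $L$.

Let $I_j$ denote polynomial interpolation in $m_j$ at the nodes $0,\dots,n-1$. By Hermite's remainder formula, $1-I_j$ has norm at most $\frac87(\frac27)^n\le2^{-n}$ from bounded holomorphic functions on $B(0,M)$ to those on $B(0,M/8)$. We have

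$$
H=I_1\cdots I_JH+\sum_{j=1}^JI_1\cdots I_{j-1}(1-I_j)H .
$$

Bounding the first term by Lagrange's formula, we obtain on $\mathbb U(M/8)$

$$
|H|\le(nM^n)^Je^{-3JnY^2}+C2^{-n}\le C2^{-n}.
$$

By Lemma 6, $|\tilde h|\le C2^{-n}$ on a ball of radius $e^{-CY}$ whose center has norm at most $2Y$. Apply the three-circles theorem with radii $e^{-CY}$, $4Y$ and $8Y$ on each complex line through this center. It gives $|\tilde h|\le e^{-cn/Y}$ on $B(0,Y)$, which contains $\mathbb X$ for large $L$. Therefore $|h|\le\exp(100Y^2-cn/Y)\le e^{-L^\gamma}$ on $\mathbb X$. ∎

Letting $L\to\infty$ shows that no nonzero function in $\mathbb H$ vanishes on $\Gamma$.

*Remark 1.* Controllability cannot be dropped, because an uncontrollable system has trajectories in a proper subspace. Some restriction on the reference is also needed for the simultaneous statement, because an input that cancels $f$ exactly can keep the state on an algebraic curve.

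## V. Guarantees for Learning Control from One Episode

We apply Theorem 1 to the prediction error in Section V-A and to the tracking error in Section V-B. Section V-C shows that the form of the rate cannot be improved.

### A. Uniform Prediction Error Bound

The training inputs depend on $f$, so Bayesian error bounds for fixed inputs do not apply directly. The following proof uses only that the measurement noise is independent of $f$.

**Theorem 2.** Under Assumptions 1–3, let $\mathbb X\subset\mathbb R^d$ be compact and $0<\gamma<1/(2d-1)$. Almost surely, for all large $N$,

$$
\sup_{\mathbb X}\sigma_N+\sup_{\mathbb X}|f-\mu_N|\le\exp(-(\log N)^\gamma).
$$

*Proof.* If $h$ is feasible in (2), then $h\circ x$ is $C$-Lipschitz on $[0,T]$ and $\sum_ih(x_i)^2\le\sigma_{\rm on}^2$. Put $s=\sup_\Gamma|h|\le1$. At least $csN-1$ samples have $|h(x_i)|\ge s/2$, so $s\le CN^{-1/3}$. Theorem 1 now gives, for each $\gamma'<1/(2d-1)$ and large $N$,

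$$
\bar\sigma_N:=\sup_{\mathbb X}\sigma_N\le\exp(-(\log N)^{\gamma'}).
$$

Split $f=f_1+f_2$, where $f_1$ contains the terms $\xi_\alpha\varphi_\alpha$ of degree at most $\log N$. Almost surely, $\|f_1\|\le C(\log N)^{d/2}$. The factors $1/\sqrt{\alpha!}$ ensure that $|f_2|\le N^{-2}$ on $\mathbb X\cup\Gamma$ for large $N$. By (1), for $x\in\mathbb X$,

$$
\Big|f(x)-\sum_i\beta_i(x)f(x_i)\Big|\le\|f_1\|\bar\sigma_N+N^{-2}\big(1+\sqrt N/\sigma_{\rm on}\big).
$$

Conditionally on $f$, the noise term $\beta(x)^T\epsilon$ is centered Gaussian with variance at most $\bar\sigma_N^2$. As a function of $x$, it has $\mathbb H$-norm, and hence Lipschitz constant, at most $|\epsilon|/\sigma_{\rm on}$, which is eventually at most $N$. A union bound over an $N^{-2}$-net of $\mathbb X$ and the Borel–Cantelli lemma bound it by $\bar\sigma_N\log N+1/N$ for all large $N$. Choosing $\gamma'>\gamma$ absorbs the logarithmic factors. ∎

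### B. Tracking Accuracy with Fixed Gains

After the episode, we set $\hat f=\mu_N$. The reference to be tracked may differ from the one used for training, and it need not satisfy Assumption 3.

**Corollary 1.** Under Assumptions 1–3, let $A_\theta$ be Hurwitz, $R>0$ and $s>2d-1$. Almost surely, for all sufficiently small $\bar e>0$ and all

$$
N\ge\exp\big((\log(1/\bar e))^s\big),
$$

every reference with $\sup_t|x_{\rm ref}(t)|\le R$ is tracked from $x(0)=x_{\rm ref}(0)$ with

$$
\sup_{t\ge0}|x(t)-x_{\rm ref}(t)|\le\bar e .
$$

*Proof.* The error $e=x-x_{\rm ref}$ obeys $\dot e=A_\theta e+b(f-\mu_N)(x)$. Let $\mathbb X$ be the real ball of radius $R+1$. As long as $|e|\le1$,

$$
|e(t)|\le\sup_{\mathbb X}|f-\mu_N|\int_0^\infty|\exp(A_\theta\tau)b|\,d\tau .
$$

By Theorem 2 with $1/s<\gamma<1/(2d-1)$, the right-hand side is at most $\bar e<1$ for small $\bar e$. Hence $|e|$ never reaches $1$, and the bound holds for all times. ∎

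In particular, for every $\delta>0$ and every sufficiently small $\bar e$, the tracking specification of [1] is met with probability at least $1-\delta$ after one episode and without raising the gain.

### C. Lower Bound on the Model Error

Exactly recorded states can carry information in arbitrarily remote digits, so we exclude estimators that rely on those digits. Call a sequence of estimators $\hat f_N$ *stable* if, on data sets with entries bounded by $N$, it is an $N^{O(1)}$-Lipschitz map into $C(\mathbb X)$. The posterior mean is stable, since $(K+\sigma_{\rm on}^2I)^{-1}$ has norm at most $\sigma_{\rm on}^{-2}$.

Let $\mathbb X$ be compact with nonempty interior, and let $\mathbb H_n$ be the span of the $\varphi_\alpha$ of degree at most $n$.

**Lemma 7.** (a) There is a deterministic $C$ such that every unit vector $h\in\mathbb H_n$, $n\ge2$, has $\sup_{\mathbb X}|h|\ge n^{-Cn}$.

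(b) Almost surely, for large $n$, some unit vector $h\in\mathbb H_n$ has $\sup_\Gamma|h|\le e^{-cn^d}$.

*Proof.* (a) The polynomial $e^{|x|^2/2}h$ has a coefficient of modulus at least $(n!\dim\mathbb H_n)^{-1/2}$. By the Bernstein–Walsh inequality on a cube in $\mathbb X$ and Cauchy's estimate, all its coefficients are at most $C^n\sup_{\mathbb X}|h|$.

(b) The trajectory is holomorphic near $[0,T]$. By (4), the $j$th Chebyshev coefficient of $h\circ x$ on $[0,T]$ is at most $Ce^{-cj}$, uniformly over $\|h\|\le1$. Choose a unit vector $h\in\mathbb H_n$ for which the first $\binom{n+d}d-1$ coefficients vanish. ∎

**Theorem 3.** Under Assumptions 1–3, let $\gamma>1/d$ and $\varepsilon_N=\exp(-(\log N)^\gamma)$. Almost surely, $\sup_{\mathbb X}\sigma_N\ge\varepsilon_N$ for large $N$. Moreover, every stable estimator satisfies

$$
\mathbb P\Big(\sup_{\mathbb X}|f-\hat f_N|\le\varepsilon_N\Big)\to0 .
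$$

*Proof.* We may assume $\gamma<1$. Choose $1/d<\gamma_1<\gamma$ and $1<\gamma_2<d\gamma_1$, and put

$$
n=\lceil(\log N)^{\gamma_1}\rceil,\qquad m=n^d,\qquad\delta=\exp(-(\log N)^{\gamma_2}).
$$

For all $c,C$, we then have $e^{-cm}=o(\delta)$, $\delta=o(N^{-C})$ and $n^{Cn}\varepsilon_N\to0$. If $h$ is the function of Lemma 7(b), then $h/2$ is feasible in (2) for large $N$. Lemma 7(a) gives the first claim.

For the second, let $\Pi(f)\in\mathbb R^{dm}$ collect the first $m$ Chebyshev coefficients of the trajectory. Partition $\mathbb R^{dm}$ into cubes of side $\delta$. By averaging over translations, we can fix the partition so that $\Pi(f)$ is within $\delta m^{-3/2}$ of a cube boundary with probability at most $2dm^{-1/2}$.

For a cube $Q$, let $x_Q$ be the polynomial curve defined by its center. Let $h_Q$ be a unit vector in $\mathbb H_n$ minimizing $\max_t|h(x_Q(t))|$. Decompose $f=f_Q^\perp+\xi_Qh_Q$, where $\xi_Q$ is standard Gaussian and independent of $f_Q^\perp$. For the cube $Q$ containing $\Pi(f)$, the following three statements hold with probability tending to one.

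1. *We have $\sup_{\mathbb X}|\hat f_N-\hat f_Q|\le\varepsilon_N$, where $\hat f_Q$ depends only on $Q$ and the noise.* Indeed, $|x-x_Q|\le Cm\delta$ and $|\dot x-\dot x_Q|\le Cm^3\delta$. Since $f(x)=b^T(\dot x-A_\theta x)-v$, the data are within $Cm^3\delta$ of data computed from $x_Q$ and the noise. Stability gives the statement.

2. *We have $\Pi(f+sh_Q)\in Q$ for all $|s|\le m^{-3}$.* Unit vectors of $\mathbb H$ are $1$-Lipschitz, so Lemma 7(b) and the minimality of $h_Q$ give $\sup_\Gamma|h_Q|\le Cm\delta$. By Grönwall's inequality, the perturbation changes the trajectory, and hence each coefficient, by at most $C\delta m^{-2}$.

3. *We have $|\xi_Q|\le m$.* Indeed, $\xi_Q^2$ is at most the sum of the $O(m)$ variables $\xi_\alpha^2$ of degree at most $n$.

Now fix a cube $Q$, and condition on the noise and on $f_Q^\perp$. Let $S$ be the set of values of $\xi_Q$ for which $\Pi(f)\in Q$. Let $S'\subset S$ consist of those for which statements 1–3 hold and $\sup_{\mathbb X}|f-\hat f_N|\le\varepsilon_N$.

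By statement 1 and Lemma 7(a), $S'$ has diameter at most $4n^{Cn}\varepsilon_N$. If $S'$ is nonempty, statement 2 shows that $S$ contains an interval of length $2m^{-3}$ centered in $S'$. For large $N$ this interval contains $S'$, and by statement 3 the Gaussian density varies on it by a bounded factor. Therefore

$$
\mathbb P(\xi_Q\in S')\le Cm^3n^{Cn}\varepsilon_N\,\mathbb P(\xi_Q\in S)
$$

with deterministic $C$. Integrating and summing over $Q$ completes the proof. ∎

Theorem 3 concerns the model error on a set with interior. It does not give a lower bound on the tracking error for one particular reference.

## VI. Conclusion

Under the SE prior, a single unexcited episode determines the unknown nonlinearity everywhere, and ordinary GP regression recovers it. Growing data density, repeated episodes and growing gains are therefore not necessary for vanishing tracking errors. For a model with uniform error $\varepsilon$, $\exp((\log(1/\varepsilon))^{2d-1+o(1)})$ samples of that episode suffice, and stable estimators need $\exp((\log(1/\varepsilon))^{d-o(1)})$.

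The exact exponent remains open. Our thresholds are random and not explicit, so the results do not suggest replacing the method of [1] in practice. They do show how strong the SE prior is: its variance vanishes even at states that the system has never approached.
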